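# On the Optimal Use of Unsupervised Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Tang, Fan and Jin introduced a generic framework for unsupervised pretraining, with a class $\Phi$ of latent variable models and a class $\Psi$ of downstream heads. Under their $\kappa^{-1}$-informative condition, they proved the excess risk bound $\tilde O(\kappa\sqrt{\mathcal C_\Phi/m}+\sqrt{\mathcal C_\Psi/n})$ for $m$ unlabeled and $n$ labeled samples. This paper determines the minimax rate in that framework. Let $r_m(b)$ be the best Hellinger accuracy attainable from the unlabeled data when $2^b$ guesses are allowed. Under the same assumption, and without knowing $\kappa$, we achieve
$$\min_{b\ge0}\Big\{\kappa\, r_m(b)+\sqrt{(b+\mathcal C_\Psi)/n}\Big\}.$$
We prove a matching lower bound for every family of unlabeled distributions. The earlier bound follows from the term $b=0$, and no method that freezes one pretrained representation can beat that term. For $d$-dimensional models, the cost of the representation falls from $\kappa\sqrt{d/m}$ to $\sqrt{(d/n)\log(1+\kappa^2n/m)}$. We also determine the fast rates under a Bernstein condition. As applications, we remove the separation condition for Gaussian mixtures and the eigenvalue condition for contrastive learning.

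## 1 Introduction

A pretrained representation is useful when it lets unlabeled data do work that would otherwise require labels. Ge et al. (2023) made this precise for abstract latent variable models. Their algorithm estimates the representation by maximum likelihood (MLE), freezes it, and fits a head by empirical risk minimization (ERM). Their informative condition says that an error $\epsilon$ in the unlabeled distribution causes an error of at most $\kappa\epsilon$ downstream. It leads to the excess risk bound
$$\tilde O\big(\kappa\sqrt{\mathcal C_\Phi/m}+\sqrt{\mathcal C_\Psi/n}\big).\tag{1}$$

The first term of (1) is linear in $\kappa$, which is large for nearly unidentifiable models, and more labels do not reduce it. Both terms are slow rates, even for the squared loss. No matching lower bound accompanies (1). This leads to the following question:

**What is the smallest excess risk attainable under the informative condition, and what must pretraining deliver in order to attain it?**

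This paper answers both parts. Pretraining should deliver a *list* of representations. Let $r_m(b)$ be the smallest radius such that $m$ unlabeled samples yield $2^b$ candidates, one of which is within that Hellinger radius of the truth. We prove that the minimax excess risk is of order
$$\min_{b\ge0}\Big\{\kappa\,r_m(b)+\sqrt{(b+\mathcal C_\Psi)/n}\Big\},\tag{2}$$
truncated at one (Theorems 3.3 and 3.8). The upper bound uses only the assumptions of Ge et al. The lower bound holds for each family of unlabeled distributions, in the worst case over the informative latent structures on that family. It needs no smoothness, entropy or likelihood-ratio condition.

Since $r_m(0)\lesssim\sqrt{\mathcal C_\Phi/m}$, the rate (2) is never worse than (1). For a $d$-dimensional class it is at most of order
$$\sqrt{\frac{\mathcal C_\Psi+d\log(1+\kappa^2n/m)}{n}},$$
so the dependence on large $\kappa$ improves from linear to $\sqrt{\log\kappa}$. The logarithm is necessary. The change of algorithm is also necessary, since a frozen representation must pay $\kappa\,r_m(0)$ however many labels are available (Theorem 3.9).

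We extend both bounds to fast rates (Theorems 3.7 and 3.8). Finally, we revisit two examples of Ge et al.: (1) Gaussian mixtures, for which we need no separation between the centers; and (2) contrastive learning, for which we need no eigenvalue condition, and obtain a fast rate when one holds.

### 1.1 Related work

**Theory of unsupervised pretraining.** The framework and the informative conditions are due to Ge et al. (2023). They obtain a fast rate only for the factor model, by a separate calculation. The closest later work is Tinati and Tu (2026), who find the limiting distribution of the risk of a frozen two-stage estimator. They treat smooth parametric pretraining followed by least squares, with $m/n$ converging to a constant. Their instance-specific constants are sharper than ours in that setting. Our results are nonasymptotic, allow arbitrary classes, and compare against all algorithms. Deng et al. (2024) give generalization upper bounds for pretraining followed by fine-tuning.

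**Using one sample to narrow the search on another.** Balcan and Blum (2010) and Garg and Liang (2020) use unlabeled data to prune a class, and bound the number of labels by the complexity of what remains. Our upper bound builds on their idea. What we add is the identification of the optimal output of pretraining, a converse for every family, and the resulting rates. Hanneke and Kpotufe (2024) use confidence sets to obtain adaptive rates for transfer between two labeled distributions.

**Tools.** The estimator in Theorem 3.2 follows Le Cam (1973) and Birgé (1983), with the test statistic of Suresh (2021). List outputs are familiar from robust learning (Charikar et al., 2017). Our selection step combines the margin adaptivity of hold-out (Blanchard and Massart, 2006) with empirical Bernstein bounds (Maurer and Pontil, 2009). The lower bound uses random Fourier features (Rahimi and Recht, 2007) and their signs (Raginsky and Lazebnik, 2009). It also runs a learner on artificial labels to produce a cover, an idea found in Benedek and Itai (1991) and Hopkins et al. (2022).

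## 2 Problem Setup

**Notation.** We write $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $H^2\le d_{\rm TV}\le\sqrt2H$. The letters $c,C$ denote positive absolute constants. Throughout, $\delta\in(0,1/4]$ and $m\ge1$. We take $n$ even, discarding one sample if needed.

A parameter $\phi\in\Phi$ specifies the law $P_\phi(x,s,z)$ of an input $x$, side information $s$ and a latent variable $z$. A head $\psi\in\Psi$ specifies $P_\psi(y\mid z)$, and $y$ is independent of $x$ given $z$. The learner sees $m$ independent draws from $P_{\phi^*}(x,s)$ and, independently, $n$ draws from $P_{\phi^*,\psi^*}(x,y)$.

The loss $\ell$ takes values in $[0,L]$, which covers any bounded loss after a shift. Let $g_{\phi,\psi}$ be the Bayes predictor under $P_{\phi,\psi}$, and let $g^*=g_{\phi^*,\psi^*}$. Writing $\ell_g(x,y)=\ell(g(x),y)$, define
$$\mathrm{Error}(g)=\mathbb E_{\phi^*,\psi^*}[\ell_g-\ell_{g^*}],\qquad A(\phi)=\inf_{\psi\in\Psi}\mathrm{Error}(g_{\phi,\psi}).$$

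We equip $\Phi$ with the pseudometric $h(\phi,\phi')=H(P_\phi(x,s),P_{\phi'}(x,s))$ and its closed balls $\mathbb B(\phi,r)$. The laws $P_\phi(x,s)$ have densities $p_\phi$ with respect to a $\sigma$-finite measure on a standard Borel space, so $(\Phi,h)$ is separable. As usual, risk minimizers are assumed to exist and to be measurable.

**Learning algorithm.** The algorithm fits one head per candidate and then makes one pass through the list. Later candidates need stronger evidence to be accepted.

> **Algorithm 1 (List pretraining + ERM).**
>
> 1. From the unlabeled data, compute an ordered list $\phi_1,\dots,\phi_N$.
> 2. For each $j$, let $g_j$ minimize the empirical risk over $\{g_{\phi_j,\psi}:\psi\in\Psi\}$ on the first half of the labeled data.
> 3. Let $\hat{\mathbb E}$ be the average over the second half, and put $u_j=\frac2n\log(16j^3/\delta)$. Start with $i=1$. For $j=2,\dots,N$, put $f=(\ell_{g_i}-\ell_{g_j})/L$, and set $i\leftarrow j$ if
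> $$\hat{\mathbb E}f>2\sqrt{u_j\hat{\mathbb E}f^2}+4u_j.$$
> 4. Output $\hat g=g_i$.

**Complexity measures.** The central quantity involves only the unlabeled problem.

**Definition 2.1 (List radius).** For an integer $b\ge0$, a *$b$-bit list estimator with radius $\epsilon$* is a possibly randomized map from $m$ unlabeled samples to at most $2^b$ elements of $\Phi$, with the following property. For every $\phi\in\Phi$, with $P_\phi$-probability at least $1-\delta$, some output lies in $\mathbb B(\phi,\epsilon)$. The *list radius* $r_m(b)$ is the infimum of the attainable radii.

Thus $r_m(0)$ is the minimax radius of ordinary density estimation. Unless stated otherwise, line 1 of Algorithm 1 concatenates the outputs of $b$-bit list estimators with radii $\epsilon_b$, in the order $b=0,1,\dots,n$. Each $\epsilon_b$ can be taken arbitrarily close to $r_m(b)$.

**Definition 2.2 (Local entropy).** A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$. Let $\mathcal E(r,\epsilon)$ be the supremum of $\log|S|$ over $\epsilon$-separated sets $S$ contained in a ball $\mathbb B(\phi,r)$. For $d\ge1$, we call $\Phi$ *$d$-dimensional* if $\mathcal E(r,\epsilon)\le d\log(1+3r/\epsilon)$ for all $r,\epsilon>0$.

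We write $N_{[\,]}$ for the bracketing number used by Ge et al. It is the least number of functions such that each $p_\phi$ lies below one of them and within $L_1$ distance $1/m$ of it. We put $\mathcal C_\Phi=\log(2N_{[\,]})$.

For the heads, let $\mathcal F_\phi=\{\ell_{g_{\phi,\psi}}:\psi\in\Psi\}$ and
$$R_n=\sup_\phi\mathbb E\sup_{f\in\mathcal F_\phi}\frac2n\sum_{j=1}^n\sigma_jf(x_j,y_j),\qquad \mathcal C_\Psi=1\vee\sup_\phi\log N(\mathcal F_\phi,L/n,\|\cdot\|_\infty).$$
Here the $\sigma_j$ are independent uniform signs, and $N$ is the covering number with centers in the class.

## 3 Main Results

We first recall the informative condition, and then give guarantees for pretraining and for the downstream task. Section 3.1 treats fast rates, and Section 3.2 shows that the bounds are optimal.

**Informative pretraining tasks.** We use the weaker of the two conditions of Ge et al.

**Assumption 3.1 ($\kappa^{-1}$-weakly-informative).** For each $\phi\in\Phi$, some $\psi\in\Psi$ satisfies
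$$d_{\rm TV}\big(P_{\phi,\psi}(x,y),P_{\phi^*,\psi^*}(x,y)\big)\le\kappa\,h(\phi,\phi^*).$$

Their stronger condition bounds the total variation distance between the laws of $(x,z)$, up to a symmetry of the model, by $\kappa$ times that between the laws of $(x,s)$. It implies Assumption 3.1 with constant $\sqrt2\kappa$.

**Guarantees for unsupervised pretraining.** The list radius can be bounded through entropy.

**Theorem 3.2.**

1. Let $r>0$ satisfy $mr^2\ge500\log(2/\delta)$ and $\mathcal E(2^jr,2^jr/16)\le4^jmr^2/500$ for all integers $j\ge0$. Then $r_m(0)\le r$, and $r_m(b)\le\epsilon$ whenever $\mathcal E(r,\epsilon)\le b\log2$.
2. Let $M$ be the largest size of an $m^{-1/2}$-separated subset of $\Phi$. Then $M\le N_{[\,]}$ and $r_m(0)\le23\sqrt{\log(2M/\delta)/m}$.
3. If $\Phi$ is $d$-dimensional, then $r_m(b)\le C\,2^{-b/d}\sqrt{(d+\log(1/\delta))/m}$.
4. The Gaussian family $\{\mathcal N(\phi,I_d):\|\phi\|_2\le1\}$ is $d$-dimensional. For $m\ge d$ it satisfies $r_m(b)\ge c\,2^{-b/d}\sqrt{d/m}$.

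In dimension $d$, every $d$ additional bits halve the radius. This is the same gain as quadrupling the unlabeled sample.

**Guarantees for downstream task learning.** The next theorem gives the price of those bits in labels.

**Theorem 3.3.** Under Assumption 3.1, with probability at least $1-2\delta$, Algorithm 1 satisfies
$$\mathrm{Error}(\hat g)\le CR_n+CL\min_{0\le b\le n}\left\{\kappa\epsilon_b+\sqrt{\frac{b+\log(1/\delta)}n}\right\}.$$

Taking $b=0$ and applying Theorem 3.2(2) recovers the main theorem of Ge et al. up to absolute constants. Optimizing over $b$ gives the following.

**Corollary 3.4.** Suppose also that $\Phi$ is $d$-dimensional, and put $\bar d=d+\log(1/\delta)$. With radii as in Theorem 3.2(3), with probability at least $1-2\delta$,
$$\mathrm{Error}(\hat g)\le CR_n+CL\sqrt{\frac{\bar d\log(1+\kappa^2n/m)+\log(1/\delta)}n}.$$

For example, when $m=\kappa^2d$, the bound (1) is vacuous for every $n$. The new representation term is $\sqrt{(d/n)\log(1+n/d)}$, which tends to zero.

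There is also a gain for nonparametric classes. If $\mathcal E(1,\epsilon)\le\epsilon^{-p}$, then for fixed $p$ and $\delta$, Theorem 3.2(1) gives $r_m(0)\lesssim m^{-1/(2+p)}$ and $r_m(b)\lesssim b^{-1/p}$. Choose the better of $b=0$ and $b=\lceil(\kappa^2n)^{p/(2+p)}\rceil$. The representation term is then $O(\kappa(m+\kappa^2n)^{-1/(2+p)}+n^{-1/2})$.

### 3.1 Guarantees with fast rates

We now allow a general exponent in the informative condition, and add the standard variance condition.

**Assumption 3.5 ($(\kappa,\alpha)$-informative).** For all $\phi\in\Phi$, $A(\phi)\le L\,(\kappa h(\phi,\phi^*))^\alpha$.

Assumption 3.1 implies this with parameters $(2\kappa,1)$. For the squared loss on $[0,1]$, Assumption 3.1 with $H$ in place of $d_{\rm TV}$ implies it with parameters $(3\kappa,2)$. Both claims follow from Lemma A.2.

**Assumption 3.6 (Bernstein condition).** There are $\beta\in[0,1]$ and $B\ge1$ such that every $g=g_{\phi,\psi}$ satisfies
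$$\mathbb E(\ell_g-\ell_{g^*})^2\le BL^2\,(\mathrm{Error}(g)/L)^\beta.$$

This always holds with $\beta=0$ and $B=1$. It holds with $\beta=1$ and $B=4$ for the squared loss on $[0,1]$. In classification, the margin condition of Tsybakov (2004) gives intermediate values. We write $\nu=1/(2-\beta)\in[1/2,1]$.

**Theorem 3.7.** Under Assumptions 3.5 and 3.6, with probability at least $1-2\delta$,
$$\mathrm{Error}(\hat g)\le CL\min_{0\le b\le n}\left\{(\kappa\epsilon_b)^\alpha+\left(\frac{B\,(b+\mathcal C_\Psi+\log(1/\delta))}n\right)^{\nu}\right\}.$$

The algorithm uses none of $\kappa,\alpha,\beta,B$. For $d$-dimensional classes and fixed $\alpha,\delta,B,L$, the bound is of order
$$\left(\frac{\mathcal C_\Psi+d\log(1+X)}n\right)^\nu,\qquad X=\frac nd\left(\frac{\kappa^2d}m\right)^{\alpha/(2\nu)}.\tag{3}$$

Three cases of (3) are as follows.

| Setting | $(\alpha,\beta)$ | Rate |
|---|---|---|
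| Bounded loss, Assumption 3.1 | $(1,0)$ | $\sqrt{(\mathcal C_\Psi+d\log(1+\kappa^2n/m))/n}$ |
| Squared loss, Assumption 3.1 | $(1,1)$ | $(\mathcal C_\Psi+d\log(1+\kappa n/\sqrt{dm}))/n$ |
| Squared loss, $(\kappa,2)$-informative | $(2,1)$ | $(\mathcal C_\Psi+d\log(1+\kappa^2n/m))/n$ |

### 3.2 Matching lower bounds

We consider labels $y\in\{\pm1\}$ and the loss $\ell(a,y)=(a-y)^2/4$, so $L=1$. There are two settings.

* **Classification:** predictions lie in $\{\pm1\}$, with $\alpha\in(0,1]$ and $\beta\in[0,1]$.
* **Regression:** predictions lie in $[-1,1]$, with $\alpha\in(0,2]$ and $\beta=1$.

Let $\mathcal Q=\{Q_\phi:\phi\in\Phi\}$ be any family of densities. A *model over $\mathcal Q$* has $s\sim Q_\phi$, with $x$ independent of $s$ and with a law that does not depend on $\phi$. Such a model has the same $h$ and the same list radii as $\mathcal Q$. We call it *admissible* if, for every choice of ground truth, it satisfies Assumptions 3.5 and 3.6 with $B=8$, and also Assumption 3.1 when $\alpha=1$.

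**Theorem 3.8.** Fix either setting, any family $\mathcal Q$, any $m,n$, and numbers $\kappa>0$ and $\mathcal C_\Psi\ge1$. Put
$$\rho=1\wedge\inf_{b\ge0}\left\{(\kappa r_m(b))^\alpha+\left(\frac{b+\mathcal C_\Psi+\log(1/\delta)}n\right)^\nu\right\}.$$
There is an admissible model over $\mathcal Q$ with $\log|\Psi|\le\mathcal C_\Psi$ on which every learner $\hat g$, possibly randomized or improper, satisfies
$$\sup_{\phi^*,\psi^*}\ \mathbb P\big(\mathrm{Error}(\hat g)\ge c\rho\big)\ge\delta/3.$$

Theorems 3.7 and 3.8 match at the same sample sizes, up to absolute constant factors in the risk and in the failure probability. The case $(\alpha,\beta)=(1,0)$ gives (2).

By Theorem 3.2(4), the three rates in the table, truncated at one, cannot be improved over the Gaussian family when $m\ge d$. For this family and $\alpha=1$, the hard models also satisfy the stronger condition of Ge et al., with constant $2\kappa$. In particular, for $d$-dimensional classes, the rate (1) is optimal up to logarithms when $m\ge\kappa^2n$.

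Without a list, the rate (2) cannot be reached in general.

**Theorem 3.9.** Fix either setting, any family $\mathcal Q$, any $m$ and any $\kappa>0$. There is an admissible model over $\mathcal Q$ on which every $\hat\phi\in\Phi$ computed from the unlabeled data satisfies
$$\sup_{\phi^*,\psi^*}\ \mathbb P\Big(A(\hat\phi)\ge\tfrac1{48}\min\{1,(\kappa r_m(0))^\alpha\}\Big)\ge\delta.$$

This applies to MLE+ERM for every $n$. Appendix D also gives a model in which both freezing and purely supervised learning fail for every $n$, while Algorithm 1 has error $O(1/n)$.

## 4 Pretraining via Gaussian Mixture Models

This section shows that a list can help even when the informative condition fails.

**Model setup.** Let $z$ be uniform on $[K]$, and let $x\mid z=i\sim\mathcal N(u_i,I_d)$. The class $\Phi$ consists of all tuples $u=(u_1,\dots,u_K)$ with $\|u_i\|_2\le R$. There are $2^K$ heads. Each assigns a binary label to every cluster, and the label is flipped with a fixed probability below $1/2$. We use the 0–1 loss and no side information. Ge et al. assume that the true centers are $100\sqrt{d\log K}$ apart. We allow arbitrary centers.

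**Informative condition.** Assumption 3.1 can now fail for every $\kappa$. Take $K=2$, $d=1$, $u^*=(0,0)$ and a nonconstant true head. For $u=(a,-a)$ we have $h(u,u^*)=O(a^2)$, while every head leaves total variation distance $\Omega(a)$. The unlabeled distribution does, however, locate the span of the centers.

**Lemma 4.1.** Let $u,u^*\in\Phi$, and let $W$ be the span of $u_1,\dots,u_K$. Then
$$\frac1K\sum_{i=1}^K\min\{1,\mathrm{dist}(u_i^*,W)\}\le6K^{1/4}\sqrt{h(u,u^*)}.$$

Reduction to this span goes back to Vempala and Wang (2004). The fourth-root rate below also appears in the estimation of the mixing distribution (Doss et al., 2023).

**Theoretical results.** Let $\hat u$ be the estimator from Theorem 3.2(2). In line 1 of Algorithm 1, use a smallest $1/n$-net, in the norm $\max_i\|u_i\|_2$, of the tuples in $\Phi$ whose centers lie in the span of $\hat u$.

**Theorem 4.2.** For all true centers and heads, with probability at least $1-2\delta$,
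$$\mathrm{Error}(\hat g)\le\tilde O\left(\Big(\frac{dK^2}m\Big)^{1/4}+\frac K{\sqrt n}\right),$$
where $\tilde O$ hides logarithms of $m,n,R$ and $1/\delta$.

This is slower than the rate $\sqrt{dK/m}+\sqrt{K/n}$ available under separation. It retains the main benefit of pretraining: the number of labels does not grow with the dimension.

## 5 Pretraining via Contrastive Learning

This section improves the rate of Ge et al. for contrastive learning, under weaker assumptions.

**Model setup.** Let $f_\phi:\mathcal X\to\mathbb R^q$ satisfy $\|f_\phi(x)\|_2\le1$. The inputs $x,x'$ are independent draws from a fixed law $P_x$. The side information is $s=(x',t)$, where $t\in\{\pm1\}$ and
$$P_\phi(t=1\mid x,x')=\big(1+e^{-f_\phi(x)^\top f_\phi(x')}\big)^{-1}.$$
The latent variable is $z=f_\phi(x)+\mathcal N(0,I_q)$. The label is $y=w^\top z+\mathcal N(0,1)$, with $\|w\|_2\le D$. Let $\lambda\ge0$ be the least eigenvalue of $\mathbb E f_{\phi^*}f_{\phi^*}^\top$. We interpret a ratio with denominator $\lambda=0$ as infinite.

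**Informative condition.** The model is informative with $\alpha=1$ for every $\lambda$, and with $\alpha=2$ when $\lambda>0$.

**Lemma 5.1.** With $h=h(\phi,\phi^*)$,
$$\min_{\|w\|_2\le D}\mathbb E\big(w^\top f_\phi(x)-w^{*\top}f_{\phi^*}(x)\big)^2\le D^2\min\{9h,\ 81h^2/\lambda\}.$$

**Theoretical results.** We run Algorithm 1 with the loss $\min\{(a-y)^2,L\}$, where $L=100(1+D^2)$.

**Theorem 5.2.** With probability at least $1-2\delta$, the excess risk for the untruncated squared loss is at most
$$(1+D^2)\cdot\tilde O\left(\min_{0\le b\le n}\Big\{\min\Big(\epsilon_b,\frac{\epsilon_b^2}\lambda\Big)+\frac bn\Big\}+\min\Big\{\frac qn,\frac1{\sqrt n}\Big\}\right),$$
where $\tilde O$ hides logarithms of $n$ and $1/\delta$.

Already at $b=0$, the pretraining term is $\tilde O(\min\{\sqrt{\mathcal C_\Phi/m},\ \mathcal C_\Phi/(\lambda m)\})$. The corresponding term of Ge et al. is $\sqrt{\mathcal C_\Phi/(\lambda m)}$, and their labeled term is $1/\sqrt n$.

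## 6 Conclusions

Under the informative condition, the worst-case value of unlabeled data is determined by list density estimation. The optimal learner balances the radius of a list against the labels needed to choose from it, and freezing is the special case of a list of length one.

These results are statistical: the lists can be exponentially long, and we make no claim of computational efficiency. The lower bound chooses the latent structure adversarially and uses side information, so a particular model may admit a better rate.

## A Proofs for Section 3

Section A.1 bounds the list radius. Section A.2 proves an oracle inequality for arbitrary lists and derives the upper bounds. Section A.3 evaluates them in dimension $d$. Section A.4 proves the lower bound by turning a learner into a list estimator.

### A.1 Proofs for Theorem 3.2

Say that $\phi$ *beats* $\phi'$ if
$$\sum_{i=1}^m\frac{p_\phi-p_{\phi'}}{p_\phi+p_{\phi'}}(x_i,s_i)>0,$$
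with $0/0=0$. Two parameters cannot beat each other.

**Lemma A.1.** If $h(\phi,\phi^*)\le h(\phi,\phi')/8$, then $\phi$ fails to beat $\phi'$ with probability at most $\exp(-mh^2(\phi,\phi')/50)$.

*Proof.* Write $p=p_\phi$, $q=p_{\phi'}$, $f=(q-p)/(q+p)$ and $\chi=\int(p-q)^2/(p+q)$. Then
$$|f|\le1,\qquad\chi\ge2h^2(\phi,\phi'),\qquad\int fp=-\chi/2,\qquad\int f^2p\le\chi.$$
Write $\sqrt{p_{\phi^*}}=\sqrt p+v$, so that $\|v\|_2\le\sqrt\chi/8$. By Cauchy–Schwarz and the triangle inequality,
$$\mathbb Ef\le-\frac\chi2+2\sqrt\chi\|v\|_2+\|v\|_2^2\le-\frac{15}{64}\chi,\qquad\mathbb Ef^2\le(\sqrt\chi+\|v\|_2)^2\le\frac{81}{64}\chi.$$
Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{f/10}\le e^{-\chi/100}$. Markov's inequality gives $\mathbb P(\sum_if(x_i,s_i)\ge0)\le e^{-m\chi/100}$. ∎

*Proof of Theorem 3.2.* **Part 1.** A maximal $r'$-separated subset of a ball is an $r'$-cover of it. Hence $\mathcal E(R,\epsilon)\le\mathcal E(R,r')+\mathcal E(r',\epsilon)$. Iterating this inequality gives
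$$\mathcal E(2^jr,r/16)\le\sum_{i=0}^j\mathcal E(2^ir,2^ir/16)\le4^jmr^2/375.\tag{4}$$

Let $S$ be a maximal $r/16$-separated subset of $\Phi$, which is finite by (4). Choose $\phi^\circ\in S$ within $r/16$ of $\phi^*$. Apply Lemma A.1 and (4) to the shells $2^{j-1}r<h(\phi^\circ,\cdot)\le2^jr$, for $j\ge0$. The probability that $\phi^\circ$ fails to beat some point of $S$ at distance greater than $r/2$ is at most
$$\sum_{j\ge0}\exp\Big(4^jmr^2\Big(\frac1{375}-\frac1{200}\Big)\Big)\le\sum_{j\ge0}(\delta/2)^{4^j}\le\delta.$$

Let $\hat\phi$ be the first point of $S$ that beats all points of $S$ farther than $r/2$ from it, or a fixed point if there is none. Outside the failure event, such a point exists and lies within $r/2$ of $\phi^\circ$. Thus $\phi^*\in\mathbb B(\hat\phi,r)$, which proves $r_m(0)\le r$. For the second claim, output a maximal $\epsilon$-separated subset of $\mathbb B(\hat\phi,r)$.

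**Part 2.** Two densities assigned to the same bracket have $H^2\le d_{\rm TV}\le1/m$. Hence $M\le N_{[\,]}$. Take $r^2=500\log(2M/\delta)/m$. Then $r/16\ge m^{-1/2}$, so every entropy in the hypothesis of Part 1 is at most $\log M$, and Part 1 applies.

**Part 3.** Take $r^2=500(d\log49+\log(2/\delta))/m$. For $b\ge d$, Part 1 applies with $\epsilon=6r2^{-b/d}$. For $b<d$, we have $r_m(b)\le r\le2r2^{-b/d}$.

**Part 4.** Here $h^2=1-\exp(-\|\phi-\phi'\|_2^2/8)$, so
$$\|\phi-\phi'\|_2/\sqrt{11}\le h(\phi,\phi')\le\|\phi-\phi'\|_2/\sqrt8.$$
The Euclidean volume bound shows that the family is $d$-dimensional.

Consider a $b$-bit list estimator with radius $\epsilon$, and let $F_\phi$ be the event that its output meets $\mathbb B(\phi,\epsilon)$. Put $R=\sqrt{d/m}\le1$. For $\|\phi\|_2\le R$, the likelihood ratio of the sample with respect to $\phi=0$ has second moment at most $e^d$. Cauchy–Schwarz gives $P_0(F_\phi)\ge(1-\delta)^2e^{-d}\ge e^{-d}/2$.

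On the other hand, the average of $P_0(F_\phi)$ over the Euclidean ball of radius $R$ is at most $2^b(\sqrt{11}\epsilon/R)^d$, by comparing volumes. Therefore $\epsilon\ge R2^{-b/d}/19$. ∎

### A.2 Proofs for Theorems 3.3 and 3.7

**Lemma A.2.** Let $P=P_{\phi,\psi}(x,y)$ and $P^*=P_{\phi^*,\psi^*}(x,y)$. Then $\mathrm{Error}(g_{\phi,\psi})\le2L\,d_{\rm TV}(P,P^*)$. For the squared loss on $[0,1]$, also $\mathrm{Error}(g_{\phi,\psi})\le8H^2(P,P^*)$.

*Proof.* The first argument is that of Ge et al. The function $\ell_{g_{\phi,\psi}}-\ell_{g^*}$ lies in $[-L,L]$ and has nonpositive $P$-mean. Changing the measure to $P^*$ moves its mean by at most $2L\,d_{\rm TV}(P,P^*)$.

For the second claim, the conditional means differ by at most $\sqrt2H(P_{y|x},P^*_{y|x})$. So the error is at most $2H^2(P^*_xP_{y|x},P^*)$. Finally, $H(P_x^*P_{y|x},P^*)\le H(P_x^*,P_x)+H(P,P^*)\le2H(P,P^*)$. ∎

In the next two lemmas we scale to $L=1$ and impose Assumption 3.6. We use Bernstein's inequality in the following form. If $|f|\le1$ and $\hat{\mathbb E}$ averages $n/2$ samples, then with probability at least $1-2e^{-nu/2}$,
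$$|\hat{\mathbb E}f-\mathbb Ef|\le\sqrt{2u\,\mathbb Ef^2}+u.\tag{5}$$
Define
$$\Gamma=\min\left\{R_n+L\sqrt{\frac{\log(1/\delta)}n},\ \ L\left(\frac{B(\mathcal C_\Psi+\log(1/\delta))}n\right)^\nu\right\}.$$

**Lemma A.3.** For fixed $\phi$, with probability at least $1-\delta/4$, the predictor fitted in line 2 has error at most $3A(\phi)+C\Gamma$.

*Proof.* Both terms in $\Gamma$ are deterministic, so it suffices to treat each separately.

Symmetrization and McDiarmid's inequality give, with the required probability,
$$\sup_{f\in\mathcal F_\phi}|\hat{\mathbb E}f-\mathbb Ef|\le R_{n/2}+C\sqrt{\log(1/\delta)/n}.$$
By Jensen's inequality, $kR_k$ is nondecreasing in $k$, so $R_{n/2}\le2R_n$. The ERM error is at most $A(\phi)$ plus twice this supremum. This gives the first term.

For the second, put $u=\frac2n(\mathcal C_\Psi+\log(8/\delta))$. The claim is trivial if $u>1$. Otherwise, apply (5) to $f-\ell_{g^*}$ for every $f$ in a smallest $1/n$-cover of $\mathcal F_\phi$. Splitting according to whether $E\ge(8Bu)^\nu$ shows that
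$$\sqrt{2uBE^\beta}\le E/2+4(Bu)^\nu\qquad\text{for all }E\ge0.$$
Passing from the cover to the class costs at most $3/n\le3u$. Thus, with probability at least $1-\delta/4$, every $g=g_{\phi,\psi}$ satisfies
$$|(\hat{\mathbb E}-\mathbb E)(\ell_g-\ell_{g^*})|\le\tfrac12\mathrm{Error}(g)+8(Bu)^\nu.$$
Comparing the ERM with each $g_{\phi,\psi}$ bounds its error by $3A(\phi)+32(Bu)^\nu$. ∎

**Lemma A.4.** Given $g_1,\dots,g_N$, with probability at least $1-\delta/4$,
$$\mathrm{Error}(\hat g)\le\min_{j\le N}\big\{2\,\mathrm{Error}(g_j)+C(Bu_j)^\nu\big\}.$$

*Proof.* Write $E_j=\mathrm{Error}(g_j)$. For $i<j$, let $f=\ell_{g_i}-\ell_{g_j}$, $V=\mathbb Ef^2$ and $\hat V=\hat{\mathbb E}f^2$. Apply (5) to both $f$ and $f^2$, with $u=u_j$. Over all pairs, the failure probability is at most $\sum_{j\ge2}4j\cdot\delta/(16j^3)\le\delta/4$.

On the remaining event, $|\hat V-V|\le V/2+2u$. Hence $V\le2\hat V+4u$ and $\hat V\le3V/2+2u$. The threshold $w=2\sqrt{u\hat V}+4u$ therefore satisfies
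$$|\hat{\mathbb E}f-\mathbb Ef|\le w\le3\sqrt{uV}+7u.\tag{6}$$

By the first inequality, every replacement in line 3 decreases the true error. So if $j=1$ or $j$ is accepted, then $\mathrm{Error}(\hat g)\le E_j$.

Suppose that $j$ is rejected in favor of $i$. Then $\mathrm{Error}(\hat g)\le E_i$, and we may assume $E_i>E_j$. Assumption 3.6 and the triangle inequality give $V\le4BE_i^\beta$. By (6),
$$E_i\le E_j+2w\le E_j+12\sqrt{BuE_i^\beta}+14u.$$
If the middle term is at most $E_i/2$, then $E_i\le2E_j+28u$. Otherwise, $E_i\le(576Bu)^\nu$. The claim follows because $u\le(Bu)^\nu$ for $u\le1$, and it is trivial for $u>1$. ∎

**Proposition A.5 (Arbitrary lists).** Let Assumption 3.6 hold, and fix $a,b\ge0$. Suppose that, with probability at least $1-\delta$, the list contains some $\phi_j$ with $j<2^{b+1}$ and $A(\phi_j)\le a$. Then, with probability at least $1-2\delta$,
$$\mathrm{Error}(\hat g)\le C\left[a+\Gamma+L\left(\frac{B(b+\log(1/\delta))}n\right)^\nu\right].$$

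*Proof.* Let $J$ be the first such index. The list and $J$ are independent of the labeled data. We may therefore apply Lemma A.3 to $\phi_J$ alone, with no union bound over the list. Then condition on the first half of the labeled data and apply Lemma A.4, using $u_J\le C(b+\log(1/\delta))/n$. ∎

*Proof of Theorems 3.3 and 3.7.* Fix the value of $b$ that minimizes the stated bound. It is deterministic, so only the $b$-bit estimator needs to succeed. Its outputs have indices at most $1+2+\dots+2^b<2^{b+1}$, and with probability at least $1-\delta$ one of them is within $\epsilon_b$ of $\phi^*$.

For Theorem 3.3, apply Proposition A.5 with $\beta=0$, $B=1$ and $a=2L\kappa\epsilon_b$, as permitted by Lemma A.2. For Theorem 3.7, take $a=L(\kappa\epsilon_b)^\alpha$. ∎

### A.3 Proofs for Corollary 3.4 and Equation (3)

For fixed $\tau>0$ and all $X\ge0$,
$$\inf_{s\ge0}\{Xe^{-\tau s}+s\}\asymp_\tau\log(1+X).\tag{7}$$
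For the upper bound, take $s=\tau^{-1}\log(1+X)$ and use $X/(1+X)\le\log(1+X)$. For the lower bound, use
$$\log(1+X)\le\tau s+\log(1+Xe^{-\tau s})\le\tau s+Xe^{-\tau s}.$$

Let $\Lambda\ge1$, let $X$ be as in (3), and put $s=b/d$. Since $\nu\in[1/2,1]$,
$$\big(\kappa2^{-b/d}\sqrt{d/m}\big)^\alpha+\Big(\frac{b+\Lambda}n\Big)^\nu\asymp\Big(\frac{\Lambda+d\,(X2^{-\alpha s/\nu}+s)}n\Big)^\nu.$$
Rounding $b$ up to an integer is absorbed by $\Lambda$. If the chosen $b$ exceeds $n$, the resulting upper bound is trivial.

Now (7) and Theorem 3.2(3) give (3). By Theorem 3.2(4), the same computation bounds $\rho$ from below for the Gaussian family. Corollary 3.4 is the case $\alpha=1$, $\nu=1/2$, $\Lambda=\log(1/\delta)$, with $\bar d$ in place of $d$. ∎

### A.4 Proofs for Theorem 3.8

We build labels that vary continuously with $\phi$ and carry little information per sample. Predicting them well will nevertheless require locating $\phi$ to within $\epsilon$.

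**The construction.** Fix $\epsilon>0$ and $t\in(0,1]$. Let $q_\phi$ be the density of $Q_\phi$. Let $G$ be an isonormal Gaussian process on the separable space $L_2$ containing the functions $\sqrt{q_\phi}$, represented by a sequence of independent standard normals. Independently, let $U$ be uniform on $[0,2\pi]$ and let $\xi\sim\mathrm{Bernoulli}(t^\beta)$. Put
$$x=(G,U,\xi),\qquad\vartheta_\phi=\frac{G(\sqrt{q_\phi})}{\sqrt2\,\epsilon},$$
and
$$\eta_\phi=\begin{cases}\operatorname{sign}\cos(U+\vartheta_\phi)&\text{in classification},\\ \cos(U+\vartheta_\phi)&\text{in regression}.\end{cases}$$

Define a law $D_\phi$ for $(x,y)$ as follows. If $\xi=0$, then $y=1$. If $\xi=1$, then $\mathbb E[y\mid x]=t^{1-\beta}\eta_\phi$. Define the reference law $D_0$ in the same way with $\eta_\phi$ replaced by zero.

The model $\mathcal M(\epsilon,t)$ draws $(x,z)\sim D_\phi$ and, independently, $s\sim Q_\phi$. Its only head is $y=z$. Its Bayes predictor $g_\phi$ equals $\eta_\phi$ when $\xi=1$, and equals $1$ otherwise. Below, $\|\cdot\|$ is the $L_2$ norm conditional on $\xi=1$.

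**Lemma A.6.** In both settings:

1. Under $D_\phi$, every predictor satisfies $\mathrm{Error}(g)\ge\frac t4\|g-\eta_\phi\|^2$.
2. If $h(\phi,\phi')\ge\epsilon$, then $\|\eta_\phi-\eta_{\phi'}\|^2>1/3$.
3. If $t\le(\kappa\epsilon)^\alpha$, then $\mathcal M(\epsilon,t)$ is admissible.
4. Every event $F$, possibly involving independent randomness, satisfies $D_\phi^n(F)^2\le e^{nt^{2-\beta}}D_0^n(F)$.

*Proof.* Put $a=\frac14\|g-\eta_\phi\|^2$ and $a'=\frac14\mathbb E[(g-1)^2\mathbf 1_{\xi=0}]$. Both lie in $[0,1]$. In classification, a disagreement with $\eta_\phi$ costs $t^{1-\beta}$, on an event of probability $t^\beta$. In regression, $\beta=1$ and $g_\phi$ is the conditional mean. In both cases
$$\mathrm{Error}(g)=ta+a',\tag{8}$$
which proves Part 1.

Write $h=h(\phi,\phi')$, $\Delta=\|\eta_\phi-\eta_{\phi'}\|^2$ and $W=\vartheta_\phi-\vartheta_{\phi'}\sim\mathcal N(0,h^2/\epsilon^2)$. Averaging over $U$ gives
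$$\Delta=\frac4\pi\,\mathbb E\,\mathrm{dist}(W,2\pi\mathbb Z)\quad\text{in classification},\qquad\Delta=1-\mathbb E\cos W\quad\text{in regression}.$$
Since $1-\cos w\le\mathrm{dist}(w,2\pi\mathbb Z)$, both quantities are at least $1-e^{-h^2/(2\epsilon^2)}$. This proves Part 2.

The same formulas give $\Delta/4\le\min\{1,h/\epsilon\}$ in classification and $\Delta\le\min\{1,h^2/\epsilon^2\}$ in regression. By (8) and the permitted range of $\alpha$,
$$\mathrm{Error}(g_{\phi'})=t\Delta/4\le t(h/\epsilon)^\alpha\le(\kappa h)^\alpha.$$
This is Assumption 3.5. Next, $d_{\rm TV}(D_\phi,D_{\phi'})=\frac t2\mathbb E|\eta_\phi-\eta_{\phi'}|$. This equals $t\Delta/4$ in classification and is at most $t\sqrt\Delta/2$ in regression. Hence
$$d_{\rm TV}(D_\phi,D_{\phi'})\le th/\epsilon,\tag{9}$$
which gives Assumption 3.1 when $\alpha=1$. The loss is 1-Lipschitz in the prediction, so
$$\mathbb E(\ell_g-\ell_{g_\phi})^2\le4t^\beta a+4a'\le4(ta)^\beta+4(a')^\beta\le8\,\mathrm{Error}(g)^\beta.$$
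This proves Part 3.

Finally, $\mathbb E_{D_0}(dD_\phi/dD_0)^2=1+t^{2-\beta}\|\eta_\phi\|^2\le e^{t^{2-\beta}}$. Taking products and applying Cauchy–Schwarz proves Part 4. ∎

The next lemma is the converse to Algorithm 1.

**Lemma A.7 (From a learner to a list).** Suppose that a learner on $\mathcal M(\epsilon,t)$ has error at most $t/100$ with probability at least $1-\delta/3$, for every $\phi$. Then $r_m(b)\le\epsilon$ for
$$b=\left\lceil\log_2\big(4e^{nt^{2-\beta}}\log(3/\delta)\big)\right\rceil.$$

*Proof.* Fix a countable dense subset of $\Phi$. Decode a predictor $g$ to the first $\phi'$ in this subset with $\|g-\eta_{\phi'}\|<3/10$, or to a fixed point if there is none.

Suppose that $g$ has error at most $t/100$ under $D_\phi$. Then $\|g-\eta_\phi\|\le1/5$ by Lemma A.6(1). The map $\phi\mapsto\eta_\phi$ is continuous by the bounds on $\Delta$ above, so the decoder finds some $\phi'$. This point satisfies $\|\eta_\phi-\eta_{\phi'}\|^2<1/4$, and hence $h(\phi,\phi')<\epsilon$ by Lemma A.6(2).

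Given the unlabeled sample, run the learner $2^b$ times. Each run uses that same unlabeled sample, fresh internal randomness, and a fresh artificial labeled sample from $D_0^n$. Output the decoded parameters. This is a list estimator, since $D_0$ and the law of $x$ are known and can be simulated.

Fix the truth $\phi$, and call a run successful if its predictor has error at most $t/100$ under $D_\phi$. By Markov's inequality, with probability at least $1-2\delta/3$ over the unlabeled sample, a run with labeled data from $D_\phi^n$ succeeds with conditional probability at least $1/2$. For such an unlabeled sample, Lemma A.6(4) shows that each artificial run succeeds with probability at least $\frac14e^{-nt^{2-\beta}}$.

The runs are conditionally independent, so all of them fail with probability at most $\delta/3$. The list therefore meets $\mathbb B(\phi,\epsilon)$ with probability at least $1-\delta$. ∎

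*Proof of Theorem 3.8.* Put $\Lambda=\mathcal C_\Psi+\log(1/\delta)$ and $\rho_0=1\wedge(\Lambda/n)^\nu$.

**Case 1: $\rho>8\rho_0$.** Here $\rho_0=(\Lambda/n)^\nu$. Take $t=\rho/6$ and $\epsilon=t^{1/\alpha}/\kappa$, so that $\mathcal M(\epsilon,t)$ is admissible.

Suppose that some learner satisfied the hypothesis of Lemma A.7. Then $r_m(b)\le\epsilon$ for some $b\le2nt^{2-\beta}+3\Lambda$. The definition of $\rho$ would give
$$\rho\le t+(2t^{2-\beta}+4\Lambda/n)^\nu\le3t+4\rho_0<\rho,$$
a contradiction. So, for some $\phi^*$, every given learner has error above $\rho/600$ with probability greater than $\delta/3$.

**Case 2: $\rho\le8\rho_0$.** We place the construction in the head. Put
$$M=\lfloor e^{\mathcal C_\Psi}\rfloor\ge2,\qquad t^{2-\beta}=\min\{1/2,\ \Lambda/(16n)\}.$$
Then $\log M\ge\mathcal C_\Psi/2$ and $t\ge\rho_0/16$. Define $D_\psi$ for $\psi\in[M]$ as above, now with independent standard normal phases $\vartheta_\psi$. Let $z=x$ for every $\phi$, and let the heads be $D_\psi(y\mid x)$.

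The law of $(x,z)$ does not depend on $\phi$, so the informative conditions hold trivially. The proof of Lemma A.6 gives Assumption 3.6, Parts 1 and 4, and $\|\eta_\psi-\eta_{\psi'}\|^2>1/3$ for $\psi\ne\psi'$. Hence the events
$$F_\psi=\{\hat g\text{ has error at most }t/100\text{ under }D_\psi\}$$
are disjoint. Fix $\phi^*$ and regard the unlabeled sample as independent randomness.

If $\mathcal C_\Psi\ge\log(1/\delta)$, then $nt^{2-\beta}\le\frac14\log M$. Some $\psi$ has $D_0^n(F_\psi)\le1/M$. For this $\psi$, Lemma A.6(4) gives $D_\psi^n(F_\psi)\le M^{-3/8}<0.8$.

Otherwise, $nt^{2-\beta}\le\frac18\log(1/\delta)$. By the AM–GM inequality, two laws on $\{\pm1\}$ with means in $[-\gamma,\gamma]$ have Hellinger affinity at least $\sqrt{1-\gamma^2}\ge1-\gamma^2$. So $D_1$ and $D_2$ have affinity at least $1-t^{2-\beta}$. The inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ then gives
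$$D_1^n(F_1^c)+D_2^n(F_2^c)\ge\tfrac12(1-t^{2-\beta})^{2n}\ge\tfrac12e^{-4nt^{2-\beta}}\ge\tfrac12\sqrt\delta.$$

In either subcase, some head makes the error exceed $t/100\ge\rho/12800$ with probability at least $\delta/3$. ∎

For the Gaussian family, $d_{\rm TV}(Q_\phi,Q_{\phi'})\ge\|\phi-\phi'\|_2/3\ge h(\phi,\phi')/2$. Together with (9), this verifies the stronger informative condition claimed in Section 3.2, with the trivial symmetry group.

## B Proofs for Section 4

### B.1 Proofs for Lemma 4.1

Let $v_i$ be the component of $u_i^*$ orthogonal to $W$. Let $\Pi$ be the projection onto the span of the $v_i$, which has dimension $k\le K$. Put $\tau=1/(2\sqrt K)$ and
$$f(x)=(1+2\tau)^{k/2}e^{-\tau\|\Pi x\|_2^2}.$$
For $x\sim\mathcal N(\mu,I_d)$, Gaussian integration gives
$$\mathbb Ef=\exp\Big(-\frac{\tau\|\Pi\mu\|_2^2}{1+2\tau}\Big),\qquad\mathbb Ef^2\le\Big(\frac{(1+2\tau)^2}{1+4\tau}\Big)^{k/2}\le e^{2\tau^2k}<2.$$

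We have $\Pi u_i=0$, $\Pi u_i^*=v_i$ and $\tau/(1+2\tau)\ge1/(4\sqrt K)$. Using $1-e^{-a}\ge a/2$ on $[0,1]$ and then Cauchy–Schwarz,
$$\frac1{8K^{3/2}}\sum_i\min\{1,\|v_i\|_2^2\}\le\mathbb E_uf-\mathbb E_{u^*}f\le\sqrt2\,h(u,u^*)\Big(\sqrt{\mathbb E_uf^2}+\sqrt{\mathbb E_{u^*}f^2}\Big)\le4h(u,u^*).$$
Jensen's inequality and $\sqrt{32}<6$ finish the proof. ∎

### B.2 Proofs for Theorem 4.2

Joint convexity of $H^2$ gives $h(u,u')\le\max_i\|u_i-u_i'\|_2$. The volume bound therefore gives $\log M\le dK\log(1+2R\sqrt m)$ in Theorem 3.2(2). With probability at least $1-\delta$, we then have $h(\hat u,u^*)\le r$, where $r=\tilde O(\sqrt{dK/m})$.

Project the true centers onto the span of $\hat u$. The resulting tuple belongs to $\Phi$, so it is within $1/n$ of a list element $u'$. Use the true head together with $u'$. By Lemma A.2, data processing and Lemma 4.1,
$$A(u')\le2\,d_{\rm TV}\big(P_{u'}(x,z),P_{u^*}(x,z)\big)\le\frac2K\sum_i\min\{1,\|u_i'-u_i^*\|_2\}\le12K^{1/4}\sqrt r+\frac2n.$$
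The list has at most $(1+2Rn)^{K^2}$ elements, and $\mathcal C_\Psi\le K$. Apply Proposition A.5 with $\beta=0$ and $b=\lceil K^2\log_2(1+2Rn)\rceil$. ∎

## C Proofs for Section 5

### C.1 Proofs for Lemma 5.1

Let $T$ and $T_*$ be the positive finite-rank operators on $L_2(P_x)$ with kernels $f_\phi(x)^\top f_\phi(x')$ and $f_{\phi^*}(x)^\top f_{\phi^*}(x')$. The logistic function has derivative at least $1/6$ on $[-1,1]$. Applying $H^2\ge d_{\rm TV}^2/2$ conditionally on $(x,x')$ gives
$$\|T-T_*\|_{\rm HS}^2\le72h^2.\tag{10}$$

Put $S=T^{1/2}$, $S_*=T_*^{1/2}$ and $Z=S-S_*$. By the singular value decomposition,
$$\{w^\top f_\phi:\|w\|_2\le D\}=\{Sv:\|v\|_{L_2}\le D\}.$$
Likewise, $g^*=S_*v$ for some $v$ in the range of $S_*$ with $\|v\|\le D$. It suffices to bound $\|Zv\|^2$, for which we use the identity $SZ+ZS_*=T-T_*$.

Let $e$ be a unit eigenvector of $Z$ whose eigenvalue $\mu$ satisfies $|\mu|=\|Z\|_{\rm op}$. Then
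$$|\langle e,(T-T_*)e\rangle|=|\mu|\,\langle e,(S+S_*)e\rangle\ge\mu^2.$$
By (10), $\|Zv\|^2\le9D^2h$.

If $\lambda>0$, take an orthonormal eigenbasis $e_i$ of the range of $S_*$, with eigenvalues $\sigma_i\ge\sqrt\lambda$. The identity gives $(S+\sigma_iI)Ze_i=(T-T_*)e_i$. Since $S$ is positive, $\|Ze_i\|\le\|(T-T_*)e_i\|/\sqrt\lambda$. Therefore
$$\|Zv\|^2\le D^2\sum_i\|Ze_i\|^2\le81D^2h^2/\lambda.\qquad∎$$

### C.2 Proofs for Theorem 5.2

Under each parameter, the law of $y$ given $x$ is symmetric and unimodal. Its mean $w^\top f_\phi(x)$ is therefore also the Bayes predictor for the truncated loss.

Under the truth, $\zeta=y-g^*(x)$ is independent of $x$ and Gaussian, with variance $v^2\le1+D^2$. Let $p$ be its density, and put $F(a)=\mathbb E\min\{(a-\zeta)^2,L\}$. Then $F'(0)=0$ and
$$F''(a)=2\,\mathbb P(|a-\zeta|\le\sqrt L)-2\sqrt L\,\big[p(a+\sqrt L)+p(a-\sqrt L)\big].$$
For $|a|\le2D$ we have $|a\pm\sqrt L|\ge0.8\sqrt L\ge8v$. The probability is then at least $63/64$. Writing $k=\sqrt L/v\ge10$, the subtracted term is at most $4ke^{-0.32k^2}<1/2$. Thus $1\le F''(a)\le2$, and
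$$a^2/2\le F(a)-F(0)\le a^2.$$

Every predictor in the class satisfies $|g-g^*|\le2D$. Its truncated and untruncated excess risks therefore agree within a factor of two.

The truncated loss is $2\sqrt L$-Lipschitz, so Assumption 3.6 holds with $\beta=1$ and $B=8$. Covering the ball $\|w\|_2\le D$ at scale $\sqrt L/(2n)$ gives $\mathcal C_\Psi\le q\log(1+n)$. The contraction inequality gives $R_n\le4\sqrt LD/\sqrt n\le L/\sqrt n$.

By Lemma 5.1, Proposition A.5 applies with $a=D^2\min\{9\epsilon_b,81\epsilon_b^2/\lambda\}$. Choosing the best $b$ proves the theorem. ∎

## D Failure of Frozen Representations

*Proof of Theorem 3.9.* The bound is trivial if $r_m(0)=0$. Otherwise, take $\epsilon=r_m(0)/2$ and $t=\min\{1,(\kappa\epsilon)^\alpha\}$. The model $\mathcal M(\epsilon,t)$ is admissible by Lemma A.6(3).

Since $\epsilon<r_m(0)$, for each estimator $\hat\phi$ there is a truth under which $h(\hat\phi,\phi^*)>\epsilon$ with probability greater than $\delta$. There is only one head, so on this event Lemma A.6(1) and (2) give $A(\hat\phi)\ge t/12$. Finally, $2^{-\alpha}\ge1/4$. ∎

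A list can also succeed where both freezing and purely supervised learning fail.

**Proposition D.1.** For every $m$, there is a classification model that satisfies the stronger informative condition with $\kappa=10\sqrt m$, and has the following properties for every $n$.

1. For every $\hat\phi$ computed from the unlabeled data, some truth gives $A(\hat\phi)\ge1/12$ with probability at least $1/3$.
2. For every learner that uses only labeled data, some truth gives error above $1/100$ with probability at least $1/2$.
3. Algorithm 1 with a list of length two has error at most $C\log(1/\delta)/n$, with probability at least $1-2\delta$.

*Proof.* Let $\Phi=\mathbb N\times\{\pm1\}$. Under $Q_{(k,\sigma)}$, the side information reveals $k$, together with a random sign of mean $\sigma/(10\sqrt m)$. Use the model $\mathcal M(\epsilon,1)$ with $\epsilon=1/(15\sqrt m)$ and $\beta=1$. Distinct parameters have unlabeled total variation distance at least $1/(10\sqrt m)$. This gives the informative condition, and also $h>\epsilon$.

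For fixed $k$, Pinsker's inequality shows that the two laws of the whole unlabeled sample are within total variation distance $1/3$. Under one of them, $\hat\phi\ne\phi^*$ with probability at least $1/3$. Lemma A.6 then gives Part 1.

For Part 2, the events $F_\phi$ that the error under $D_\phi$ is at most $1/100$ are disjoint. There are infinitely many of them, so $\inf_\phi D_0^n(F_\phi)=0$. Lemma A.6(4) gives $\inf_\phi D_\phi^n(F_\phi)=0$.

For Part 3, the list $(k,+1),(k,-1)$ always contains the truth. Apply Proposition A.5 with $a=0$, $b=1$ and $\beta=1$. ∎
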